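# Oscillations of empirical distribution functions under long-range dependence: exact laws and a second phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the oscillation modulus of the empirical process of a stationary sequence whose predictive density depends smoothly on a long-memory moving average with power-law coefficients. Under mild moment conditions and for bandwidths in Stute's range, we obtain an almost sure functional law for the increments and an asymptotic formula for the modulus. For monotone bandwidths the formula shows up to two phase transitions. The first concerns the upper limit of the normalized modulus. The lower limit keeps the value it has under independence until a second transition, which we locate by an exact integral test. The test rests on a theorem of Dvoretzky–Erdős type for two Hermite processes driven by the same noise.

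## 1. Introduction

Let $\varepsilon_i$, $i\in\mathbb Z$, be iid random variables with mean $0$, variance $1$ and finite fourth moment. Given $1/2<\beta<1$, $\nu>0$ and a measurable function $K$, put

$$X_k=K(U_k,\varepsilon_k),\qquad U_k=\sum_{i=1}^\infty a_i\varepsilon_{k-i},\qquad a_i=i^{-\beta}+O(i^{-\beta-\nu}).\tag{1.1}$$

This class contains fractionally integrated linear processes and volatility models with long memory. Let $F$ and $f$ be the distribution function and density of $X_0$. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and $G_n=\sqrt n(F_n-F)$. Our subject is the almost sure behavior of

$$R_n=\frac{\sup_{|x-y|\le b_n}|G_n(x)-G_n(y)|}{\sqrt{2b_nL_n}},\qquad L_n=\log b_n^{-1},$$

for bandwidths $b_n\in(0,1)$ with

$$\log n=o(nb_n)\quad\text{and}\quad\log\log n=o(L_n).\tag{1.2}$$

For iid data with a uniformly continuous density and monotone bandwidths, Stute [17] showed that $R_n\to\sup_x\sqrt{f(x)}$. Deheuvels and Mason [6] found the functional form of this law; see also [13]. Wu [21] obtained an upper bound under short-range dependence and asked whether the exact laws have counterparts for dependent data. He also pointed out that long memory changes the order of magnitude.

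Under long memory, expansions of $F_n$ [10, 19] and a law of the iterated logarithm for $F_n$ itself [7] are available. For local quantities there are almost sure upper bounds [20], and limit distributions at a fixed point, which differ for small and large bandwidths [20, 22]. We know of no exact almost sure law for the modulus in this setting.

We prove such laws when the predictive density is smooth, and find one regime more than the distributional theory suggests. Consider a linear process with a sufficiently smooth innovation density, and $b_n=n^{-\gamma}$ with $0<\gamma<1$. Almost surely:

- if $\gamma\ge2-2\beta$, then $R_n$ converges to Stute's constant;
- if $3-4\beta\le\gamma<2-2\beta$, the limit points of $R_n$ fill the half-line starting at Stute's constant;
- if $\gamma<3-4\beta$, then $R_n\to\infty$.

Both boundaries are resolved exactly.

Section 2 states the results and Section 3 proves them. Section 4 compares them with the independent case and lists some questions.

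## 2. Main results

Write $\|\cdot\|$ for the $\mathcal L^2$ norm of a random element, $|\cdot|_\infty$ for the supremum norm, and $\xi_k=(\dots,\varepsilon_{k-1},\varepsilon_k)$. Let

$$H_r=1-r(\beta-1/2),$$

and let $p\ge1$ be the largest integer with $H_p>1/2$. Let $\mathbb H$ be the Sobolev space with $|h|_{\mathbb H}^2=\int_{\mathbb R}(h^2+h'^2)$. Its elements are continuous, vanish at infinity, and satisfy $|h|_\infty\le|h|_{\mathbb H}$ (cf. [21, Lemma 3.1]).

**Condition A.** $\mathbb E|X_0|^\alpha<\infty$ for some $\alpha>0$. For each $u$, $K(u,\varepsilon_0)$ has a density $\Phi(u)$. The map $\Phi:\mathbb R\to\mathbb H$ is bounded and has $p+1$ bounded continuous derivatives.

Thus $\Phi(U_k)$ is the density of $X_k$ given $\xi_{k-1}$, and $f=\mathbb E\Phi(U_0)$. For $1\le r\le p$ define the functions $J_r=\mathbb E\Phi^{(r)}(U_0)$, and put

$$Y_{n,r}=\sum_{k=1}^n\ \sum_{1\le i_1<\dots<i_r}\ \prod_{l=1}^ra_{i_l}\varepsilon_{k-i_l},\qquad P_n(x)=\sum_{r=1}^pJ_r(x)Y_{n,r}.\tag{2.1}$$

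The normalized increments of $G_n$ are

$$\eta_{n,x}(s)=\frac{G_n(x+sb_n)-G_n(x)}{\sqrt{2b_nL_n}},\qquad0\le s\le1.$$

Let $\mathcal S$ be Strassen's set of absolutely continuous $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\int_0^1\phi'^2\le1$. Put

$$w_n=\sqrt{2nL_n/b_n}.$$

**Theorem 2.1.** *Assume (1.1), (1.2) and Condition A. Almost surely, the Hausdorff distance in the supremum norm between*

$$\{\eta_{n,x}:x\in\mathbb R\}\quad\text{and}\quad\{s\mapsto\sqrt{f(x)}\,\phi(s)+sP_n(x)/w_n:\ x\in\mathbb R,\ \phi\in\mathcal S\}$$

*is $o(1+|P_n|_\infty/w_n)$. Consequently*

$$R_n=(1+o(1))\sup_x\Big\{\sqrt{f(x)}+\frac{|P_n(x)|}{w_n}\Big\}\quad\text{almost surely.}\tag{2.2}$$

If all the $J_r$ vanish, this gives Stute's limit. Otherwise let $m$ be the smallest index with $J_m\ne0$. Let $m'\le p$ be the smallest index for which $J_{m'}$ is not a multiple of $J_m$, if there is one. The index $m$ governs the upper limit of $R_n$, and the pair $(m,m')$ governs the lower limit. Define

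$$\Gamma(z)=\sup_x\{\sqrt{f(x)}+z|J_m(x)|\},\qquad\kappa=\frac{H_m+H_{m'}-1}{H_{m'}},$$

$$c_m=\frac1{m!}\sup_{\int e^2\le1}\Big|\int_0^1\Big(\int_{-\infty}^s(s-x)^{-\beta}e(x)\,dx\Big)^mds\Big|,\qquad\theta_n=\frac{c_mn^{H_m}(2\log\log n)^{m/2}}{w_n}.$$

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose that some $J_r\neq0$, and that eventually $b_n$ is nonincreasing and $nb_n$ is nondecreasing. The following hold almost surely.*

(i) *The limit points of $R_n$ in $[0,\infty]$ form an interval.*

(ii) *If $\theta_n\to\theta<\infty$, then $\limsup R_n=\Gamma(\theta)$. If $\theta_n\to\infty$, then $\limsup R_n/\theta_n=|J_m|_\infty$.*

(iii) *If $m'$ exists and*

$$\sum_n\frac1n\Big(\frac{w_n}{n^{H_{m'}}}\Big)^\kappa<\infty,\tag{2.3}$$

*then $R_n\to\infty$. In every other case, $\liminf R_n=\sup_x\sqrt{f(x)}$.*

The reason for (iii) is as follows. The coefficient of $J_m$ in $P_n$ keeps returning to zero, and at those times the leading effect of long memory disappears. What matters is how small the next independent coefficient can be at the same times. The next theorem answers this.

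**Theorem 2.3.** *Assume (1.1). Define $P_n$ by (2.1) from any bounded functions $J_1,\dots,J_p$ for which $m$ and $m'$ exist. Let $v_n\uparrow\infty$ satisfy $v_{2n}=O(v_n)$. Then almost surely*

$$\liminf_{n\to\infty}\frac{|P_n|_\infty}{v_n}=\begin{cases}\infty&\text{if }\sum_nn^{-1}(v_n/n^{H_{m'}})^\kappa<\infty,\\0&\text{otherwise.}\end{cases}$$

We now specialize to linear processes. Let $\varphi$ be the characteristic function of $\varepsilon_0$.

**Corollary 2.4.** *Let $X_k=\varepsilon_k+\sigma U_k$ with $\sigma\neq0$ and $U_k$ as in (1.1). Assume $\int|\varphi(t)|^2(1+t^2)^{p+2}dt<\infty$. Then the three cases listed in Section 1 hold. Moreover, almost surely:*

(i) *If $b_n=an^{2\beta-2}\log n/\log\log n$ with $a>0$, the set of limit points of $R_n$ is*

$$\Big[\sup_x\sqrt{f(x)},\ \sup_x\{\sqrt{f(x)}+\theta|\sigma f'(x)|\}\Big],\qquad\theta=c_1\sqrt{a/(2-2\beta)}.$$

(ii) *If $\beta<3/4$ and $b_n=n^{4\beta-3}(\log n)^a$, then $R_n\to\infty$ when $a>(13-14\beta)/(5-6\beta)$. Otherwise $\liminf R_n=\sup_x\sqrt{f(x)}$.*

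(iii) *If $\beta<3/4$, then $\liminf n^{2\beta-1}(\log n)^a|F_n-F|_\infty$ is infinite when $a>(4-4\beta)/(5-6\beta)$, and zero otherwise.*

Other values of $m$ and $m'$ arise in nonlinear models. Let $X_k=\sigma(U_k)\varepsilon_k$ with Gaussian innovations, where $\sigma(\cdot)$ is smooth, bounded away from zero, and bounded together with its derivatives. Condition A holds, and if $\sigma(\cdot)$ is even then all odd $J_r$ vanish. If instead $\Phi(u)$ is a mixture of two fixed densities with weights depending on $u$, the $J_r$ are proportional and there is no second transition.

## 3. Proofs

Constants $c,C>0$ may change from line to line. Let $\mathcal P_k=\mathbb E(\cdot|\xi_k)-\mathbb E(\cdot|\xi_{k-1})$. By Condition A, $|\Phi(u)|_\infty\le c_0$ for a constant $c_0$. The ergodic theorem in $\mathbb H$ gives

$$\Big|n^{-1}\sum_{k=1}^n\Phi(U_k)-f\Big|_\infty\to0\quad\text{almost surely.}\tag{3.1}$$

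Let $\pi_k$ be the conditional law of $X_k$ given $\xi_{k-1}$, and put

$$V_n=\sum_{k\le n}\pi_k,\qquad M_n=\sum_{k\le n}(\delta_{X_k}-\pi_k),\qquad\mu_n=\sqrt{2nb_nL_n}=b_nw_n.$$

With $\zeta_{n,x}(s)=M_n((x,x+sb_n])/\mu_n$, the decomposition of [21] reads

$$\eta_{n,x}(s)=\zeta_{n,x}(s)+\frac1{\mu_n}\int_x^{x+sb_n}\sum_{k=1}^n[\Phi(U_k)-f](y)\,dy.\tag{3.2}$$

Condition (1.2) implies

$$b_n(\log n)^q\to0\ \text{ for all }q,\qquad L_n=o(nb_n),\qquad\log n=o(\mu_n).\tag{3.3}$$

For bounded $h$, Freedman's inequality [9] states that

$$\mathbb P\{|M_n(h)|\ge u\text{ and }V_n(h^2)\le v\text{ for some }n\}\le2\exp\Big(-\frac{u^2}{2v+4|h|_\infty u}\Big).\tag{3.4}$$

Given $\rho\in(1,2]$, the *class* of $n$ is the pair $(N,b)$ of integer powers of $\rho$ with $N/\rho<n\le N$ and $b/\rho<b_n\le b$. By (3.3), the sum of $b^\epsilon$ over the classes that occur is finite for every $\epsilon>0$. For fixed $a,v>0$ and uniformly bounded $h$, (3.4) gives

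$$\mathbb P\{|M_n(h)|>\rho\sqrt{av}\,\mu_n\text{ and }V_n(h^2)\le vNb\text{ for some }n\text{ of class }(N,b)\}\le b^{a-o(1)}.\tag{3.5}$$

**Lemma 3.1.** *Almost surely, for every $\delta>0$,*

$$\limsup_{n\to\infty}\ \sup\{|M_n(I)|/\mu_n:\ I\text{ an interval},\ V_n(I)\le\delta nb_n\}\le C\sqrt\delta.$$

*Proof.* As in [21, Lemma 3.3], we first show that almost surely, for large $n$ and all intervals $I$,

$$|M_n(I)|\le C\sqrt{V_n(I)\log n}+C\log n.\tag{3.6}$$

Cut the line at the multiples of $1/n$ in $[-n^{3/\alpha},n^{3/\alpha}]$. Bounded cells have $V_n$-measure at most $c_0$. The two unbounded cells have expected measure $O(n^{-2})$, hence measure at most $1$ eventually. For unions of consecutive cells, (3.6) follows from (3.4) with $v=1,\dots,n$ and a union bound over polynomially many events. Any interval lies between two such unions whose $V_n$-measures differ by $O(1)$. Since $M_n+V_n$ is a positive measure, (3.6) follows.

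Now take $\rho=2$. For a class $(N,b)$, cut the line at the multiples of $b^2$ in $[-b^{-3/\alpha},b^{-3/\alpha}]$. By Markov's inequality, all cells have $V_N$-measure at most $CNb^2$, outside an event of probability $O(b)$. By (3.6) and (3.3), $M_n=o(\mu_n)$ uniformly over subintervals of cells.

There are $O(b^{-4-6/\alpha})$ unions of consecutive cells. Apply (3.5) to their indicators, with rational $v=\delta$ and $a=5+6/\alpha$, and use the Borel–Cantelli lemma. Every interval consists of one such union and at most two subintervals of cells. □

The next proof follows the plan of [6], with Poissonization replaced by a random time change. A related Poisson construction for Markov chains is used in [5].

**Lemma 3.2.** *Almost surely:*

(i) *$\sup_x\inf_{\phi\in\mathcal S}|\zeta_{n,x}-\sqrt{f(x)}\phi|_\infty\to0$;*

(ii) *$\inf_{y\in O}|\zeta_{n,y}-\sqrt{f(x)}\phi|_\infty\to0$ for every $\phi\in\mathcal S$, every $x$ and every neighborhood $O$ of $x$.*

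*Proof.* (i) By Lemma 3.1, the functions $\zeta_{n,x}$ are asymptotically equicontinuous, uniformly in $x$. So it suffices to consider a subsequence along which $x_n\to x\in[-\infty,\infty]$ and $\zeta_{n,x_n}\to\psi$ uniformly, with $\psi$ continuous. If $x$ is infinite, then $\psi=0$ by (3.1) and Lemma 3.1.

Let $x$ be finite and suppose $\psi\notin\sqrt{f(x)}\mathcal S$. By duality there are a step function $h$ on $[0,1]$ with rational values and breakpoints, a rational $v$, and a compact rational interval $O$ with $x$ in its interior, such that

$$\int h\,d\psi>\sqrt v,\qquad\max_Of\cdot\int h^2<v.$$

There are only countably many such triples. Fix a rational $\rho$. For a class $(N,b)$, consider the $O(1/b)$ functions $h_y=h((\cdot-y)/b)$ with $y\in O\cap(\rho-1)b\mathbb Z$. By (3.1), eventually $V_n(h_y^2)\le vNb$ for all of them. By (3.5) with $a=\rho$, eventually $M_n(h_y)\le\rho^{3/2}\sqrt v\,\mu_n$ for all of them.

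Take $y$ nearest to $x_n$. Replacing $(y,b)$ by $(x_n,b_n)$ moves each breakpoint by $O((\rho-1)b_n)$. Lemma 3.1 therefore gives

$$\int h\,d\psi\le\rho^{3/2}\sqrt v+C_h\sqrt{\rho-1}.$$

Letting $\rho\downarrow1$ gives a contradiction.

(ii) Points with $f(x)=0$ are covered by (i). By separability, it suffices to fix a compact interval $O$ and an absolutely continuous $\psi$ with $\psi(0)=0$ and $\int\psi'^2<v:=\min_Of$, and to prove $\inf_{y\in O}|\zeta_{n,y}-\psi|_\infty\to0$.

Fix $q\in\mathbb N$ and $\delta>0$. Place at least $c/b_n$ disjoint windows of length $b_n$ in $O$, and split each into $q$ equal cells.

Let the observations arrive at the jump times of an independent unit Poisson process with gaps $e_k$. The processes counting arrivals in the different cells have no common jumps. During the $k$th gap, cell $I$ has intensity $\pi_k(I)$. Meyer's theorem [14] says that counting processes with no common jumps and with continuous, unbounded compensators become independent unit Poisson processes when each is time-changed by its compensator. Hence, for each $n$, there are independent centered unit Poisson processes $\Pi_I$ with

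$$M_n(I)=\Pi_I(A_I)+A_I-V_n(I),\qquad A_I=\sum_{k\le n}e_k\pi_k(I).$$

Since $\pi_k(I)\le c_0b_n$, Bernstein's inequality for the $e_k$ gives $\max_I|A_I-V_n(I)|=O(b_n\sqrt{n\log n})$ almost surely. By (3.1) and (3.3), uniformly in $I$,

$$M_n(I)=\Pi_I(A_I)+o(\mu_n),\qquad A_I=n\int_If+o(nb_n).\tag{3.7}$$

Put $d_i=\psi(i/q)-\psi((i-1)/q)$, and choose $\tau>0$ with $\int\psi'^2<v-q\tau$. Call a window *good* if, for every $i$, its $i$th cell $I$ satisfies

$$|\Pi_I(u)-d_i\mu_n|\le\delta\mu_n\quad\text{whenever }\Big|u-n\int_If\Big|\le\tau nb_n.$$

The smallest such $u$ is at least $(v/q-\tau)nb_n$. By Stirling's formula, $\Pi_I$ is within $\delta\mu_n/2$ of $d_i\mu_n$ at that point with probability at least $b_n^{qd_i^2/(v-q\tau)+o(1)}$. By Kolmogorov's inequality, its subsequent independent fluctuation is below $\delta\mu_n/2$ with probability tending to $1$.

Since $q\sum d_i^2\le\int\psi'^2$, a window is good with probability at least $b_n^{1-\epsilon}$ for some $\epsilon>0$. The windows are independent. So the probability that none is good is at most $\exp(-cb_n^{-\epsilon})$, which is summable by (3.3).

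By (3.7), eventually some $y\in O$ has $|\zeta_{n,y}(i/q)-\psi(i/q)|\le2q\delta$ for all $i$. Let $\delta\to0$ and then $q\to\infty$, using asymptotic equicontinuity. □

For partial sums $S_k$ of a stationary sequence in a normed space, dyadic decomposition gives

$$\Big\|\max_{k\le2^d}|S_k|\Big\|\le\sum_{i=0}^d2^{(d-i)/2}\|S_{2^i}\|.\tag{3.8}$$

The following is a Hilbert space version of the expansions in [10, 19].

**Lemma 3.3.** *If $\Phi:\mathbb R\to\mathbb H$ has bounded continuous derivatives of orders $1,\dots,p+1$, then almost surely*

$$\Big|\sum_{k=1}^n[\Phi(U_k)-\mathbb E\Phi(U_0)]-\sum_{r=1}^p\mathbb E\Phi^{(r)}(U_0)\,Y_{n,r}\Big|_\infty=O(\sqrt n\log^3n).$$

*Proof.* For $k\ge0$ let

$$B^k_r=\sum_{k<i_1<\dots<i_r}\prod_la_{i_l}\varepsilon_{-i_l},\qquad B_0^k=1,\qquad B^k=B_1^k.$$

For $\Psi:\mathbb R\to\mathbb H$ with continuous derivatives of orders $1,\dots,q$ bounded by $1$, put

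$$\mathcal R_{k,q}\Psi=\Psi(B^k)-\sum_{r=0}^{q-1}\mathbb E\Psi^{(r)}(B^k)\,B_r^k.$$

We claim that, for $k\ge1$,

$$\|\mathcal R_{k,q}\Psi\|\le C(k^{-q(\beta-1/2)}+k^{1/2-2\beta}).\tag{3.9}$$

For $q=1$ this follows from $\|B^k\|\le Ck^{1/2-\beta}$.

Let $q\ge2$. For $j\ge k$ put $\Psi_j(u)=\mathbb E\Psi(u+B^k-B^j)$. For $j>k$ we have $|\Psi_j-\Psi_{j-1}|_{\mathbb H}\le a_j^2$, so

$$\mathcal P_{-j}\Psi(B^k)=\Psi_{j-1}(B^{j-1})-\Psi_j(B^j)=a_j\varepsilon_{-j}\Psi_j'(B^j)+O(a_j^2(1+\varepsilon_{-j}^2)).$$

Also $\mathcal P_{-j}B_r^k=a_j\varepsilon_{-j}B^j_{r-1}$ and $\mathbb E\Psi^{(r)}(B^k)=\mathbb E\Psi_j^{(r)}(B^j)$. Hence

$$\|\mathcal P_{-j}\mathcal R_{k,q}\Psi\|\le|a_j|\,\|\mathcal R_{j,q-1}\Psi_j'\|+Ca_j^2.\tag{3.10}$$

Summing squares over $j>k$ proves (3.9) by induction.

Now use (3.10) with $k=0$ and $q=p+1$. Since $H_{p+1}\le1/2$, it gives $\|\mathcal P_{-j}\mathcal R_{0,p+1}\Phi\|\le C/j$. The expression in the lemma is a sum of $n$ consecutive shifts of $\mathcal R_{0,p+1}\Phi$. By orthogonality of the projections, its squared $\mathcal L^2(\mathbb H)$ norm is at most

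$$Cn\log^2(2n)+C\sum_{l>n}(n/l)^2=O(n\log^2(2n)).$$

Apply (3.8) and the Borel–Cantelli lemma. □

We turn to the sums $Y_{n,r}$. Let $W$ be white noise on $\mathbb R$, let $I_r$ be its multiple integrals, and put $k_s(x)=(s-x)^{-\beta}\mathbf 1_{x<s}$. For bounded, compactly supported $\psi$ and $1\le r\le p$, define

$$Z_r[\psi]=\frac1{r!}I_r\Big(\int\psi(s)k_s^{\otimes r}ds\Big),\qquad Z_0[\psi]=\int\psi,\qquad Z_r(t)=Z_r[\mathbf 1_{[0,t]}].$$

These are the Hermite processes, which we take continuous. They have jointly stationary increments and are jointly self-similar with indices $H_r$. Weak convergence of the rescaled $Y_{n,r}$ to $Z_r$ is due to Surgailis [18]. We need a strong version.

**Lemma 3.4.** *On a richer probability space there are $W$ and $\tau>0$ such that, almost surely and for $1\le r\le p$,*

$$Y_{n,r}=Z_r(n)+O(n^{H_r-\tau}),\qquad Y_{n,r}=O(n^{H_r}\log n).$$

*Proof.* Up to the factor $1/r!$, $Z_r(n)$ and $Y_{n,r}$ are off-diagonal multilinear forms with kernels

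$$h(x)=\int_0^n\prod_lk_s(x_l)\,ds,\qquad\tilde h(x)=\sum_{k=1}^n\prod_la_{k-\lceil x_l\rceil},$$

where $a_i=0$ for $i\le0$. The $\mathcal L^2$ norm of such a form is at most the $L^2(\mathbb R^r)$ norm of its kernel.

We use $\int k_sk_{s'}=C|s-s'|^{1-2\beta}$ and its discrete analogue. They show that if the $l$th factor is bounded by a power with exponent $-\beta_l$, where each $\beta_l$ is close to $\beta$, then either kernel has norm $O(n^{1-\sum_l(\beta_l-1/2)})$. In particular, by (3.8),

$$\Big\|\max_{k\le n}|Y_{k,r}|\Big\|+\Big\|\max_{k\le n}|Z_r(k)|\Big\|\le Cn^{H_r}.\tag{3.11}$$

This gives the second assertion.

Cut the line into blocks at the points $\pm j^2$. Independently for each block $B$, use Skorokhod's embedding to couple $S_B=\sum_{i\in B}\varepsilon_i$ with $W(B)$ so that $\|S_B-W(B)\|\le C|B|^{1/4}$.

Fix a small $\delta>0$ and put $u=n^{1-\delta}$, $v=n^{1+\delta}$. In both kernels, delete the lags outside $[u,v]$. For a small fixed $\epsilon$ we have

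$$y^{-\beta}\mathbf 1_{y<u}\le u^\epsilon y^{-\beta-\epsilon},\qquad y^{-\beta}\mathbf 1_{y>v}\le v^{-\epsilon}y^{-\beta+\epsilon}.$$

So the deletion costs $O(n^{H_r-\epsilon\delta})$ in norm.

The truncated kernels are $O(nu^{-r\beta})$. They are supported in a cube of side $O(v)$, where blocks have length $O(\sqrt v)$. The function $y^{-\beta}\mathbf 1_{[u,v]}(y)$ has total variation $O(u^{-\beta})$. Hence, on each product of blocks, both kernels are within $O((nu^{-\nu}+\sqrt v)u^{-r\beta})$ of one constant.

Replace both kernels by these constants. Then set them to zero where two coordinates share a block, or where one lies in a block meeting $[-\sqrt n,\sqrt n]$. This set has volume $O(v^{r-1/2})$. The two changes cost $O(n^{H_r-\min(\nu,1/4)+C\delta})$ in norm.

The two forms are now the same multilinear polynomial, evaluated at $(S_B)$ and at $(W(B))$, and they involve only blocks with $|B|\ge cn^{1/4}$. The differences of corresponding monomials are orthogonal. So the forms differ by $O(n^{H_r-1/16+C\delta})$ in norm. Taking $\delta$ small, we obtain $\|Y_{n,r}-Z_r(n)\|\le Cn^{H_r-2\tau_0}$ for some $\tau_0>0$.

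Along $n_j=j^A$ with $A$ large, the difference is therefore $O(n_j^{H_r-\tau_0})$ almost surely. By (3.11), the fluctuation of either sequence on $[n_j,n_{j+1}]$ exceeds $n_j^{H_r}j^{-\epsilon}$ with probability $O(j^{2\epsilon-2H_r})$. This is summable for small $\epsilon$, because $H_r>1/2$. □

Fix $1\le m<m'\le p$, and write $Z=(Z_m,Z_{m'})$ and $Q=H_m+H_{m'}>1$. For $z\in\mathbb R^2$ let $|z|=\max(|z_1|,|z_2|)$ and $t^{-H}z=(t^{-H_m}z_1,t^{-H_{m'}}z_2)$. A *polynomial of degree $d$* means an element of the sum of the Wiener chaoses of orders at most $d$. We use three standard facts.

- For polynomials of a given degree, all moments and Malliavin–Sobolev norms are controlled by the $\mathcal L^2$ norm [16].
- For a nonzero polynomial $G$ of degree $d$, $\mathbb P(|G|\le\epsilon\|G\|)\le C_d\epsilon^{1/d}$ (Carbery and Wright [3]).
- Let $\Xi$ be a vector of polynomials whose Malliavin determinant has all negative moments. For polynomials $G$ of a given degree, integration by parts [16, Proposition 2.1.4] gives
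$$|\mathbb E[Ge^{\sqrt{-1}\langle\lambda,\Xi\rangle}]|\le C\|G\|(1+|\lambda|)^{-5}.\tag{3.12}$$
Here $C$ depends only on the dimension, the degrees, and bounds for $\|\Xi\|$ and those negative moments.

Densities of the Rosenblatt process are studied in [11], and absolute continuity for a Hermite process of any order in [12]. The next lemma treats two orders jointly and uniformly in the times. Deducing positivity from a regular preimage is a classical idea; see [1].

**Lemma 3.5.** *The vectors*

$$\Xi_{t,\ell}=\big(t^{-H}Z(t),\ \ell^{-H}(Z(t+\ell)-Z(t))\big)$$

*satisfy (3.12) uniformly in $t,\ell>0$. The vector $Z(1)$ has a continuous density $q$ that is positive everywhere. As $\ell/t\to0$, the density of $\Xi_{t,\ell}$ converges uniformly to $q\otimes q$.*

*Proof.* Let $\chi$ be smooth with compact support, and put

$$e_\chi(x)=\frac{\sin\pi\beta}\pi\int_{-\infty}^x(x-y)^{\beta-1}\chi'(y)\,dy.$$

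This function is bounded, vanishes far to the left, and is $O(x^{\beta-2})$ at $+\infty$. So it lies in $L^2(\mathbb R)$. Abel's inversion formula gives $\int k_se_\chi=\chi(s)$. Therefore shifting $W$ by $e_\chi$ turns $Z_r[\psi]$ into

$$\sum_{j=0}^rZ_{r-j}[\psi\chi^j]/j!.\tag{3.13}$$

In particular, the derivative of $Z_r[\psi]$ in the direction $e_\chi$ is $Z_{r-1}[\psi\chi]$. It vanishes when $\psi\chi=0$, which lets us perturb one time interval without affecting the others.

*Nondegeneracy.* Let $\lambda\in\mathbb R^4$ be a Euclidean unit vector. For one of the intervals $[0,t]$ and $[t,t+\ell]$, the corresponding coordinates $(a,a')$ of $\lambda$ satisfy $a^2+a'^2\ge1/2$. An affine change of time acts unitarily on $L^2(\mathbb R)$, so we may take this interval to be $[0,1]$.

Fix $N$ and smooth nonzero $\chi_i\ge0$ supported in $((i-1)/N,i/N)$, $1\le i\le N$. The derivative of $\langle\lambda,\Xi_{t,\ell}\rangle$ in the direction $e_{\chi_i}$ is

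$$D_i=aZ_{m-1}[\chi_i]+a'Z_{m'-1}[\chi_i].$$

It depends only on the noise up to $i/N$. Given the noise up to $(i-1)/N$, it is a polynomial whose component of order $m'-1$ has the nonrandom norm $c_{N,i}|a'|$, with $c_{N,i}>0$. Applying the Carbery–Wright inequality conditionally $N$ times,

$$\mathbb P\big(\max_i|D_i|\le\epsilon\big)\le C_N(\epsilon/|a'|)^{N/p}.$$

If $|a'|\ge\sqrt\epsilon$, this is $O(\epsilon^{N/(2p)})$.

Suppose $|a'|<\sqrt\epsilon\le1/2$, so that $|a|\ge1/2$. Outside an event of probability $O(\epsilon^N)$, all the $|a'Z_{m'-1}[\chi_i]|$ are at most $\epsilon^{1/4}$. Then $\max_i|D_i|\le\epsilon$ forces $\max_i|Z_{m-1}[\chi_i]|\le4\epsilon^{1/4}$. If $m=1$, this is impossible for small $\epsilon$. If $m>1$, it has probability $O(\epsilon^{N/(4p)})$ by the same conditioning argument.

As $N$ is arbitrary, the Malliavin derivative of $\langle\lambda,\Xi_{t,\ell}\rangle$ has norm at most $\epsilon$ with probability $O(\epsilon^A)$ for every $A$, uniformly in $\lambda,t,\ell$. This norm is Lipschitz in $\lambda$, with a random constant whose moments are uniformly bounded. An $\epsilon^2$-net of the sphere, which needs $O(\epsilon^{-6})$ points, gives the same estimate for the minimum over $\lambda$. So the negative moments of the Malliavin determinant are uniformly bounded. This proves (3.12) and the existence of a continuous $q$.

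*Convergence.* By scaling, take $t=1$ and let $\ell\to0$. Restrict the kernels of $Z(1)$ to coordinates below $1-\sqrt\ell$, and those of the normalized increment to coordinates above $1-\sqrt\ell$. The resulting vectors are independent, and both changes tend to zero in $\mathcal L^2$. So $\Xi_{1,\ell}$ converges in law to $q\otimes q$. By (3.12) and Fourier inversion, the densities converge uniformly.

*Positivity.* Take $\chi_1,\chi_2$ as above with $N=2$. For $y\in\mathbb R^2$, let $\Lambda(y)$ be the change in $Z(1)$ caused by the shift $y_1e_{\chi_1}+y_2e_{\chi_2}$. This is a random polynomial map with $\Lambda(0)=0$. Its Jacobian at $0$ is

$$Z_{m-1}[\chi_1]Z_{m'-1}[\chi_2]-Z_{m'-1}[\chi_1]Z_{m-1}[\chi_2].$$

Almost surely $Z_{m-1}[\chi_1]\ne0$. Conditioning on the noise up to $1/2$ then shows that the Jacobian is almost surely nonzero. So for some $\delta>0$, the range of $\Lambda$ contains $[-\delta,\delta]^2$ with probability at least $0.9$.

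Now split $[0,1]$ into $N$ equal intervals, and transport the two directions to each by the affine change of time. By (3.13), a simultaneous shift with parameters $y^1,\dots,y^N\in\mathbb R^2$ changes $Z(1)$ by $\sum_i\Lambda_i(y^i)$. Each map $\Lambda_i$ is distributed as $N^{-H}\Lambda$.

By Markov's inequality, with probability at least $0.8$, at least half of $\Lambda_1,\dots,\Lambda_{N-1}$ have range containing $N^{-H}[-\delta,\delta]^2$. The range of their sum then contains a centered rectangle with sides $\delta(N-1)N^{-H_m}$ and $\delta(N-1)N^{-H_{m'}}$. Both sides tend to infinity with $N$.

Fix $z$ and take $N$ large. With positive probability, some shift with $y^N=0$ moves $Z(1)$ to $z$. At that shift the derivative has rank two, because $\Lambda_N$ is nonsingular at $0$.

Condition on the part of the noise orthogonal to the $2N$ directions. Then $Z(1)$ is a polynomial map of a nondegenerate Gaussian vector in $\mathbb R^{2N}$, and with positive probability $z$ has a regular preimage under this map. In that case the conditional probability of $|Z(1)-z|\le\epsilon$ is at least a positive multiple of $\epsilon^2$ for small $\epsilon$. Fatou's lemma gives $q(z)>0$. □

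We pass from densities to hitting probabilities in the usual way; compare [4]. Put

$$\Omega=\sup_{0\le s\le\ell}|\ell^{-H}(Z(t+s)-Z(t))|.$$

For a constant $A$, let $E(t,\ell)$ be the event that

$$\ell^{-H}Z(t)\in[-2,-1]\times[-1,1],\qquad Z_m(t+\ell)-Z_m(t)\ge3\ell^{H_m},\qquad\Omega\le A.$$

On this event $Z_m$ crosses zero while $Z_{m'}$ stays small.

**Lemma 3.6.** *For $0<t<t'$ and $\ell,\ell'>0$,*

$$\mathbb P\{|\ell^{-H}Z(s)|\le2\text{ for some }s\in[t,t+\ell]\}\le C(\ell/t)^Q,\tag{3.14}$$

$$\mathbb P\{|\ell^{-H}Z(t)|\le2,\ |\ell'^{-H}Z(t')|\le2\}\le C(\ell/t)^Q(\ell'/(t'-t))^Q.\tag{3.15}$$

*If $A$ is large enough, then $\mathbb P\{E(t,\ell)\}\ge c(\ell/t)^Q$ whenever $\ell/t$ is small.*

*Proof.* The densities of the $\Xi_{t,\ell}$ are uniformly bounded, which gives (3.15).

Fourier inversion of (3.12) in the first two coordinates gives, for $r\in\{m,m'\}$,

$$\mathbb E\big[(Z_r(s)-Z_r(s'))^4;\ |\ell^{-H}Z(t)|\le u\big]\le C|s-s'|^{4H_r}u^2(\ell/t)^Q.$$

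Use dyadic chaining in $\mathcal L^4$ on this event. Since $\sum_j2^{j/4-jH_r}<\infty$,

$$\mathbb E\big[(1+\Omega)^4;\ |\ell^{-H}Z(t)|\le u\big]\le Cu^2(\ell/t)^Q.\tag{3.16}$$

If the event in (3.14) occurs and $2^j\le1+\Omega<2^{j+1}$, then $|\ell^{-H}Z(t)|\le2^{j+2}$. By (3.16), this has probability at most $C4^{-j}(\ell/t)^Q$. Summing over $j\ge0$ gives (3.14).

By Lemma 3.5, the first two requirements of $E(t,\ell)$ hold with probability at least $2c(\ell/t)^Q$ when $\ell/t$ is small. By (3.16), the third removes at most $CA^{-4}(\ell/t)^Q$. □

*Proof of Theorem 2.1.* Every $P$ in the span of the $J_r$ satisfies

$$|P(x)-P(y)|\le C|P|_\infty\max_r|J_r(x)-J_r(y)|.\tag{3.17}$$

The $J_r$ are uniformly continuous, and $\sqrt n\log^3n=o(w_n)$ by (3.3). So (3.2) and Lemma 3.3 give, uniformly in $x$ and $s$,

$$\eta_{n,x}(s)=\zeta_{n,x}(s)+sP_n(x)/w_n+o(1+|P_n|_\infty/w_n).$$

Lemma 3.2(i) now shows that each $\eta_{n,x}$ is close to the second set.

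For the converse, the set of tuples $(\sqrt{f(x)}\phi,J_1(x),\dots,J_p(x))$ is totally bounded. Choose a finite $\delta$-net in it. Apply Lemma 3.2(ii) at each point of the net, with a neighborhood on which the $J_r$ vary by less than $\delta$. By (3.17), eventually every element of the second set is within $C\delta(1+|P_n|_\infty/w_n)$ of the first.

Taking the largest supremum norm in each set gives (2.2), the extremal choices being $\phi(s)=\pm s$. □

*Proof of Theorem 2.3.* Write $J_r=\gamma_rJ_m$ for $r<m'$, and put $T_n=\sum_{r<m'}\gamma_rY_{n,r}$. By Lemma 3.4, for some $0<\tau<H_{m'}-1/2$, almost surely

$$T_n=Z_m(n)+O(n^{H_m-\tau}),\qquad P_n=J_mT_n+J_{m'}Z_{m'}(n)+O(n^{H_{m'}-\tau}).\tag{3.18}$$

The increments of $T_n$ are stationary and square integrable, so they are $o(\sqrt n)$ almost surely.

Let $u_j=\min(1,2^{-j}v_{2^j}^{1/H_{m'}})$. The series in the theorem converges if and only if $\sum_ju_j^{Q-1}<\infty$. We shall divide $[2^j,2^{j+1}]$ into intervals of length $\ell_j=\rho_j2^j$, where $\rho_j\to0$ is a power of $2$ and

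$$\rho_j^{Q-1}\ge j^{-2}.\tag{3.19}$$

Under (3.19), the two errors in (3.18) are $o(\ell_j^{H_m})$ and $o(\ell_j^{H_{m'}})$ on $[2^j,2^{j+1}]$.

*Convergent case.* Choose $\rho_j$ satisfying (3.19), with $\rho_j/u_j\to\infty$ and $\sum\rho_j^{Q-1}<\infty$. By (3.14), the probability that $|\ell_j^{-H}Z(s)|\le2$ somewhere in $[2^j,2^{j+1}]$ is $O(\rho_j^{Q-1})$. So almost surely, for large $j$ and every $n$ in this range,

$$|T_n|\ge\ell_j^{H_m}\quad\text{or}\quad|Z_{m'}(n)|\ge\ell_j^{H_{m'}}.$$

Since $J_m$ and $J_{m'}$ are linearly independent, $|P_n|_\infty\ge c\ell_j^{H_{m'}}$. Hence $|P_n|_\infty/v_n\to\infty$.

*Divergent case.* Choose $\rho_j=o(u_j)$ with $\sum\rho_j^{Q-1}=\infty$. Keep only the large $j$ that satisfy (3.19); the series still diverges. Let $N_j$ count the events

$$E(2^j+i\ell_j,\ell_j),\qquad0\le i<1/\rho_j,$$

that occur. Lemma 3.6 and $\sum_ii^{-Q}<\infty$ give

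$$\mathbb EN_j\ge c\rho_j^{Q-1},\qquad\mathbb EN_j^2\le C\rho_j^{Q-1},\qquad\mathbb EN_jN_{j'}\le C(\rho_j\rho_{j'})^{Q-1}\quad(j'\ge j+2).$$

For adjacent indices use $2N_jN_{j+1}\le N_j^2+N_{j+1}^2$. The Paley–Zygmund inequality now shows that $\sum_jN_j=\infty$ with positive probability.

Suppose $N_j>0$ with $j$ large. By (3.18), $T$ changes sign in the corresponding interval, so $T_n=o(\sqrt n)$ at some $n$ in it. At this $n$ we also have $|Z_{m'}(n)|\le(A+1)\ell_j^{H_{m'}}$. Hence $|P_n|_\infty\le C\ell_j^{H_{m'}}=o(v_n)$.

So the event $\{\liminf|P_n|_\infty/v_n=0\}$ has positive probability. Shifting the innovations replaces $P_n$ by $P_{n+1}-P_1$, which leaves this event unchanged. By ergodicity it has probability one. □

*Proof of Theorem 2.2.* Let $\tilde R_n$ be the supremum in (2.2). Monotonicity of the bandwidths makes $w_n$ eventually increasing, with $w_{2n}=O(w_n)$ and $w_{n+1}/w_n\to1$. Also $|P_{n+1}-P_n|_\infty=o(\sqrt n)$ almost surely. Thus $\tilde R_{n+1}/\tilde R_n\to1$, which gives (i).

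The law of the iterated logarithm of Mori and Oodaira [15] gives

$$\limsup_{n\to\infty}\frac{|Z_m(n)|}{n^{H_m}(2\log\log n)^{m/2}}=c_m\quad\text{almost surely.}$$

By Lemma 3.4, $\tilde R_n=\Gamma(|Z_m(n)|/w_n)+o(\theta_n)$. The function $\Gamma$ is continuous and nondecreasing, and $\Gamma(z)/z\to|J_m|_\infty$ as $z\to\infty$. This gives (ii).

For (iii), note that

$$\max\{\Gamma(0),|P_n|_\infty/w_n\}\le\tilde R_n\le\Gamma(0)+|P_n|_\infty/w_n.$$

If $m'$ exists, apply Theorem 2.3 with $v_n=w_n$. Otherwise $P_n=J_mT_n$, where $T_n$ is a partial sum of a real, stationary, ergodic, integrable sequence with mean zero. By Atkinson's theorem [2], such sums satisfy $\liminf|T_n|=0$ almost surely. □

*Proof of Corollary 2.4.* Here $\Phi(u)$ is the innovation density translated by $\sigma u$, so Condition A follows from Plancherel's theorem. We have $J_r=(-\sigma)^rf^{(r)}$. Taking Fourier transforms shows that $f,f',f''$ are linearly independent. So $m=1$, and $m'$ exists exactly when $p\ge2$, that is, when $\beta<3/4$. In that case

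$$m'=2,\qquad\kappa=\frac{5-6\beta}{4-4\beta}.$$

The three cases of Section 1 and assertions (i) and (ii) follow by substitution in Theorem 2.2.

For (iii), let $F_\varepsilon$ be the distribution function of $\varepsilon_0$. Apply Lemma 3.3 to $u\mapsto F_\varepsilon(\cdot-\sigma u)-F_\varepsilon$, whose derivative is $-\sigma\Phi$. Together with (3.6), this gives, uniformly on $\mathbb R$,

$$n(F_n-F)=\sum_{r=1}^p(-\sigma)^rf^{(r-1)}Y_{n,r}+O(\sqrt n\log^3n).$$

Theorem 2.3 applies to this sum with $m=1$ and $m'=2$. Take $v_n=n^{2-2\beta}(\log n)^{-a}$, for which the remainder is $o(v_n)$. □

## 4. Conclusion and open problems

Under independence, the increments near $x$ fill the set $\sqrt{f(x)}\mathcal S$. Theorem 2.1 says that, in the model considered here, long memory translates this set by a random linear function and leaves its shape unchanged. The two contributions to (2.2) add because a window realizing the extreme martingale fluctuation, with either sign, occurs near every point.

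The same conclusion holds for kernel density estimators. Let $h$ be continuous, of bounded variation and supported in $[0,1]$, with $\int h=1$. Put $\hat f_n(x)=(nb_n)^{-1}\sum_{k\le n}h((X_k-x)/b_n)$. Applying the bounded functional $\eta\mapsto-\int\eta\,dh$ in Theorem 2.1 gives, almost surely,

$$\sqrt{\frac{nb_n}{2L_n}}\ |\hat f_n-\mathbb E\hat f_n|_\infty=(1+o(1))\sup_x\Big\{\Big(f(x)\int h^2\Big)^{1/2}+\frac{|P_n(x)|}{w_n}\Big\}.$$

So the uniform stochastic error of $\hat f_n$ has the same transitions as $R_n$.

For Brownian motion in $\mathbb R^d$, $d\ge3$, the rate of escape is decided by the test of Dvoretzky and Erdős [8], with exponent $d-2=(d/2-1)/(1/2)$. The exponent $\kappa$ has the same form: the sum of the self-similarity indices minus one, divided by the smallest index.

Some questions remain. Lemma 3.4 uses the power-law form of the coefficients, so slowly varying factors in $a_i$ are not covered. Innovations with infinite variance lead to stable limits, to which Lemma 3.5 does not apply. Finally, for linear processes with $\beta\ge3/4$, we have found the lower limit of the modulus but not the lower rate of $|F_n-F|_\infty$.
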